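# Towards the Optimal Sample Size for Fast Rates in Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For minimax problems that satisfy a Polyak-Łojasiewicz condition in the outer variable and are strongly concave in the inner one (PL-SC), the excess primal risk can be bounded through the gradient noise at the solution alone. The known bounds of this kind require a sample size of order $d+\log\log R$, where $d$ is the outer dimension and $R$ the search radius. We determine how far this requirement can be lowered. For fixed condition numbers, accuracy and confidence, the optimal order is $\log\min\{d,R\}+\log\log R$. The lower bound holds for every algorithm, even when the population objective is quadratic and there is no noise at the solution. Thus the iterated logarithm, which enters earlier proofs through a union bound, is a real statistical cost. The upper bound is attained by a first-order method that reuses one small sample and perturbs its iterate between passes. The empirical saddle point, in contrast, needs order $d+\log\log R$ samples. For noiseless problems, the optimal error decays exponentially in the sample size $n$ until $n$ is of order $\log d$, and doubly exponentially afterwards.

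## 1 Introduction

Adversarial training, robust optimization and policy evaluation all fit a model against a maximizing player. The learner sees only $n$ samples of the objective. Its output is judged by the excess primal risk, that is, by its suboptimality against the best response of the maximizer.

Zhu et al. [2024a] bounded this risk for PL-SC problems by uniform localized convergence. Their bound has a $1/n$ term, governed by the gradient noise at the solution, and a $1/n^2$ remainder. Neither the dimension nor the size of the domain appears in it. Both appear in a condition on the sample size, which for fixed condition numbers reads

$$n\ \gtrsim\ d+\log\frac{\log(Rn)}{\delta}.$$

A similar condition is needed in the minimization results of Xu and Zeevi [2020]. One-pass methods avoid $d$, but spend order $\log R$ samples to forget their starting point.

This paper finds the smallest sample size at which a bound of this form can hold. Let $\varepsilon$ be the permitted remainder and let $Q=\mu_xR^2/\varepsilon$, where $\mu_x$ is the PL constant. For fixed condition numbers the answer is, up to constant factors,

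$$\Gamma_d:=\log\frac{\min\{d,Q\}\,\log Q}{\delta}.\tag{1}$$

Our contributions are the following.

- We prove that every algorithm needs $\Omega(\Gamma_d)$ samples. Even in dimension one and without noise at the solution, no finite sample size works for all radii.
- We give a first-order algorithm that attains the optimal noise term with $O(\Gamma_d)$ samples. This replaces $d$ by $\log d$ and requires only second moments. When $d\asymp\log Q$, the sample size is exponentially smaller than those of both uniform convergence and one-pass methods.
- We show that the earlier condition is tight in $d$, $R$ and $\delta$ for the empirical saddle point (ESP), so the improvement requires a different algorithm. We also show that the inner dimension becomes relevant if only the population objective is strongly concave.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main bounds, Section 5 treats particular algorithms, and Section 6 concludes. The proofs are in the Appendix.

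## 2 Related Work

**Minimax optimization.** Two-timescale gradient descent ascent (GDA) was analyzed by Lin et al. [2020], and its alternating form under PL conditions by Yang et al. [2020]. Chen et al. [2022] combined GDA with the recursive gradient estimator of Nguyen et al. [2017] and Fang et al. [2018] for finite sums. Our inner routine is a streaming version of their method and uses the same type of potential function. Recent lower bounds for nonconvex-strongly-concave problems [Zhang et al., 2026; Zhou, 2026] count oracle calls. Ours count samples and allow unlimited computation on each sampled loss.

**Uniform convergence and stability.** Zhang et al. [2021] studied the ESP for convex-concave problems, and Zhang et al. [2022] proved uniform convergence of primal gradients. The fast rates of Zhang et al. [2017], Xu and Zeevi [2020] and Zhu et al. [2024a] all require $n=\Omega(d)$. For minimization, Zhu et al. [2024b] remove this requirement by stability. Their remainder contains a global Lipschitz constant, which grows with $R$, so it is a guarantee of a different kind.

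**Interpolation and sample reuse.** One-pass methods have guarantees in terms of the noise at the optimum [Frostig et al., 2015], and converge exponentially when that noise vanishes [Bassily et al., 2018]. Hiding coordinates of the solution is a familiar way to show that exponential rates are optimal in high dimension; see Chadha et al. [2022]. Our lower bound hides individual digits of the coordinates while keeping every loss smooth. Plain multi-pass methods can overfit [Vansover-Hager et al., 2025]. The idea of perturbing an accurate intermediate result so that randomness can be reused is due to Saks and Zhou [1999]. Jin et al. [2025] developed it for variance reduction with access to exact full gradients. We apply it when population gradients are unavailable and accuracy is limited by an unknown noise level.

## 3 Preliminaries

Let $f:\mathbb R^d\times\mathbb R^{d'}\times\mathcal Z\to\mathbb R$ and write $w=(x,y)$. The sample $S=(z_1,\dots,z_n)$ is drawn independently from an unknown distribution. Put $F(w)=\mathbb E f(w;z)$ and $F_S(w)=\frac1n\sum_i f(w;z_i)$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The closed Euclidean ball is denoted by $\mathbb B(x,r)$, and $c,C$ are positive absolute constants.

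**Definition 1 (Primal functions).** Set $\Phi(x)=\max_yF(x,y)$ and $\Phi_S(x)=\max_yF_S(x,y)$. The excess primal risk of $x$ is $\Phi(x)-\min\Phi$.

**Assumption 1 (Smooth and strongly concave losses).** For every $z$, the loss $f(\cdot\,;z)$ is $\beta$-smooth, and $f(x,\cdot\,;z)$ is $\mu_y$-strongly concave for every $x$.

**Assumption 2 (Outer PL condition).** For all $x,y$,
$$F(x,y)-\inf_{x'}F(x',y)\le\frac{\|\nabla_xF(x,y)\|^2}{2\mu_x}.$$
The function $\Phi$ has a unique minimizer $x^*$, and $\|x^*\|\le R$.

Let $y^*$ maximize $F(x^*,\cdot)$ and let $w^*=(x^*,y^*)$.

**Assumption 3 (Noise at the solution).** The moments $\sigma_x^2=\mathbb E\|\nabla_xf(w^*;z)\|^2$ and $\sigma_y^2=\mathbb E\|\nabla_yf(w^*;z)\|^2$ are finite.

We take $\mu_x,\mu_y\le\beta$ and write
$$\kappa_x=\frac\beta{\mu_x},\qquad\kappa_y=\frac\beta{\mu_y},\qquad\kappa=\max\{\kappa_x,\kappa_y\},\qquad\Sigma=\frac{\sigma_x^2}{\mu_x}+\frac{\sigma_y^2}{\mu_y}.$$
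An algorithm is any randomized map from $S$ to $\mathbb R^d$. It may depend on $f,\beta,\mu_x,\mu_y,R,\varepsilon$ and $\delta$. Throughout, $0<\delta\le1/8$ and $Q=\mu_xR^2/\varepsilon\ge256$.

**Remark 1.** Zhu et al. [2024a] state their assumptions on compact sets, although their iterations have no projection. We impose the assumptions on the whole space, and our upper bounds use this. The hard instances of Theorems 1 and 5 remain valid when restricted to $\mathbb B(0,R)\times\mathbb B(0,1)$. Uniqueness of $x^*$ is implicit in their proof, which uses $\mu_x\|x-x^*\|\le\|\nabla\Phi(x)\|$ for one fixed $x^*$.

## 4 Lower Bounds and the Optimal Sample Size

We begin with the bound that applies to all algorithms.

**Theorem 1.** *Let $\kappa_x\ge4$ and $n\le\kappa_x\Gamma_d/28$. There is a loss satisfying Assumption 1 with the following property. For every algorithm, some distribution satisfies Assumptions 2 and 3 with $\Sigma=0$ and*
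$$F(x,y)=\frac{\mu_x}2\|x-x^*\|^2-\frac{\mu_y}2\|y\|^2+\mathrm{const},$$
*while the output $\hat x$ satisfies $\Pr\big(\Phi(\hat x)-\Phi(x^*)>\varepsilon\big)>\delta$.*

For comparison we recall the earlier upper bound. None of our proofs uses it.

**Theorem 2 ([Zhu et al., 2024a, Theorem 5]).** *Consider a smooth PL-SC problem on compact convex sets, with outer domain inside $\mathbb B(x^*,R)$. Suppose the two partial gradients at $w^*$ satisfy Bernstein moment conditions with constants $b_x,b_y$. If*
$$n\ge C\kappa_x^2\kappa_y^4\Big(d+\log\frac{16\log_2(\sqrt2Rn+1)}\delta\Big),$$
*then with probability at least $1-\delta$ the excess primal risk of the ESP is at most*
$$\frac{12(\sigma_x^2+\kappa_y^2\sigma_y^2)\log\frac8\delta}{\mu_xn}+\frac{3\big(2(b_x+\kappa_yb_y)\log\frac8\delta+\mu_x\big)^2}{2\mu_xn^2}.$$

**Remark 2.** When $\Sigma=0$, the constants $b_x,b_y$ can be arbitrarily small. Theorem 2 then corresponds to $\varepsilon=2\mu_x/n^2$ and $Q\asymp R^2n^2$. Its term $\log\log(Rn)$ comes from a union bound over dyadic radii. By Theorem 1, no change of proof or of algorithm can remove that term.

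**Remark 3.** In the hard instance, each active coordinate of $x^*$ has order $\log Q$ digits. A sample reveals each digit with probability $2/\kappa_x$, and the learner must collect all of them. The main step is to turn a partial list of digits into a smooth loss whose gradient is unbiased everywhere and vanishes at the unknown solution.

The term $d$ in Theorem 2, on the other hand, can be reduced exponentially.

**Theorem 3.** *Under Assumptions 1–3, suppose that*
$$n\ge C\kappa_x^2\kappa_y^4\,(\Gamma_d+\log\kappa).$$
*Then Algorithm 2 of Section 5.3 returns $\hat x$ such that, with probability at least $1-\delta$,*
$$\Phi(\hat x)-\Phi(x^*)\le C\Big(\frac{\sigma_x^2}{\mu_x}+\frac{\sigma_y^2}{\mu_y}\Big)\frac{\log(1/\delta)}n+\varepsilon .$$
*The algorithm does not know $\Sigma$. It uses $O(n\log(Q/\delta))$ gradients and $O(\log Q)$ maximizations in $y$ of a single loss.*

**Remark 4.** The polynomial factor $\kappa_x^2\kappa_y^4$ is the same as in Theorem 2, while $d$ is replaced by at most $\log(\kappa d)$. The Bernstein conditions are not needed, and the coefficient of $\sigma_y^2$ is smaller by a factor of order $\kappa_x\kappa_y$.

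Let $N$ be the least sample size at which some algorithm attains excess primal risk at most $\varepsilon$, with probability at least $1-\delta$, on every problem satisfying Assumptions 1–3 with $\Sigma\le\Sigma_0$.

**Corollary 1.** *For $\kappa_x\ge4$,*
$$c\Big(\frac{\Sigma_0\log\frac1\delta}\varepsilon+\kappa_x\Gamma_d\Big)\le N\le C\Big(\frac{\Sigma_0\log\frac1\delta}\varepsilon+\kappa_x^2\kappa_y^4(\Gamma_d+\log\kappa)\Big).$$

**Remark 5.** For fixed condition numbers, this determines $N$ up to constants jointly in $d,d',R,\varepsilon,\delta$ and $\Sigma_0$. To read it as a convergence rate, take $\Sigma_0=0$ and $\delta=1/8$. By (1), there are $c_1,c_2,n_0>0$, depending only on the condition numbers, such that for $n\ge n_0$ the accuracy $\varepsilon$ is

- attainable if $\log Q\le\max\{c_1n,\ e^{c_1n}/d\}$;
- unattainable if $\log Q\ge\max\{c_2n,\ e^{c_2n}/d\}$.

The optimal error therefore changes from exponential to doubly exponential decay at $n\asymp\log d$.

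The inner dimension $d'$ is absent from Corollary 1. The reason is that every loss is strongly concave, whereas the PL condition holds only on average. If strong concavity also holds only on average, $d'$ matters even for a scalar outer variable.

**Theorem 4.** *Let $d=1$, $\mu_x=\mu_y=\mu$ and $n\le\Gamma_{d'}/7$. There is a $10\mu$-smooth loss, which is a $\mu$-strongly convex quadratic in $x$, with the following property. For every algorithm there is a distribution under which $F$ is $\mu$-strongly concave in $y$, $|x^*|\le R$, $\|y^*\|\le R$ and $\Sigma=0$, and the excess primal risk exceeds $\varepsilon$ with probability greater than $\delta$.*

## 5 Application

### 5.1 Empirical Saddle Point

The ESP returns a global minimizer of $\Phi_S$. For this algorithm the linear dependence on $d$ is necessary.

**Theorem 5.** *Let $\kappa_x\ge256$, $\delta\le1/100$ and*
$$n\le c\,\kappa_x^2\Big(d+\log\frac{\log Q}\delta\Big).$$
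*There is a problem satisfying Assumptions 1–3 with $\Sigma=0$ on which, with probability greater than $\delta$, every minimizer of $\Phi_S$ has excess primal risk greater than $\varepsilon$.*

**Remark 6.** For bounded $\kappa_y$, this matches every term of the condition in Theorem 2, including the factor $\kappa_x^2$. The construction places independent perturbations on a packing, as in Feldman [2016], and repeats this at many scales.

### 5.2 Common Stationary Points

If $\Sigma=0$, then $w^*$ is almost surely stationary for every sampled loss. Searching for such a point need not be efficient, but it shows that the factor $\kappa_x$ in Theorem 1 is sharp for the iterated logarithm.

**Theorem 6.** *Suppose Assumptions 1–3 hold with $\Sigma=0$, and*
$$n\ge C\kappa\Big((d+d')\log(2\kappa)+\log\frac{\log Q}\delta\Big).$$
*With probability at least $1-\delta$, every $(x,y)$ with $\|x\|\le R$ and $\nabla f(x,y;z_i)=0$ for all $i$ satisfies $\Phi(x)-\Phi(x^*)\le\varepsilon$.*

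**Remark 7.** Suppose $\kappa_x\ge\max\{256,\kappa_y\}$ and $\delta\le 1/100$, and let $Q\to\infty$ with the other parameters fixed. The noiseless sample complexity is then $\Theta(\kappa_x\log\log Q)$, with absolute constants. The ESP needs $\Omega(\kappa_x^2\log\log Q)$ samples.

### 5.3 Perturbed Multi-Pass Gradient Descent Ascent

We now describe the algorithm of Theorem 3. Set
$$T=\lceil2^{26}\kappa_x^2\kappa_y^4\rceil,\qquad\eta_y=\frac1{2\beta\sqrt T},\qquad\eta_x=\frac{\eta_y}{8\kappa_y^2}.$$
For $v=(v^x,v^y)$, let $\|v\|_*^2=\|v^x\|^2/\mu_x+\|v^y\|^2/\mu_y$.

> **Algorithm 1.** $\mathrm{Epoch}(w_0,B)$
>
> 1. Let $v_0$ be the average of $\nabla f(w_0;z)$ over $B$ unused samples.
> 2. For $t=0,\dots,T-1$, set $x_{t+1}=x_t-\eta_xv_t^x$ and $y_{t+1}=y_t+\eta_yv_t^y$. Then take an unused sample $z$ and set $v_{t+1}=v_t+\nabla f(w_{t+1};z)-\nabla f(w_t;z)$.
> 3. Return $w_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

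The operation $\mathrm{Lift}(x)$ takes one unused sample $z$ and returns $(x,\arg\max_yf(x,y;z))$. Define
$$L=\lceil\log_4Q\rceil,\qquad\alpha=\frac\delta{4dL},\qquad k=\Big\lceil\log_2\frac{2\kappa^2}\alpha\Big\rceil,\qquad r_t=2^{-t}R,$$
$$m=\lceil n/2\rceil,\qquad K=\Big\lceil\log_2\frac4\delta\Big\rceil,\qquad J=\Big\lfloor\frac m{4T}\Big\rfloor,\qquad B=\Big\lfloor\frac m{12K}\Big\rfloor.$$

A *pass* $\mathcal P_\omega(x)$ applies Lift, runs $k$ consecutive epochs with batch size $T$, and returns the outer component. Here $\omega$ consists of the $1+2kT$ samples and the $k$ indices $\tau$ that the pass consumes. We draw $\omega$ once, taking its samples from the first $n-m$ data points, and use the same $\omega$ in every pass.

> **Algorithm 2.** Perturbed multi-pass GDA
>
> *Stage I (localization).* If $d>Q$, set $x^\circ=0$. Otherwise start from $x_0=0$ and, for $t=0,\dots,L-1$:
>
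> 1. Draw $\zeta_t$ uniformly from $\mathbb B(0,r_{t+1})$, independently of everything else.
> 2. Let $x_{t+1}$ be the projection of $\mathcal P_\omega(x_t)+\zeta_t$ onto $\mathbb B(x_t,2r_t)$.
>
> After the loop, set $x^\circ=x_L$.
>
> *Stage II (refinement, on the other $m$ samples).*
>
> 1. Set $w_0=\mathrm{Lift}(x^\circ)$.
> 2. For $j=1,\dots,J+K$, set $w_j=\mathrm{Epoch}(w_{j-1},B_j)$, where $B_j=T+\lfloor2^{-(J-j)_+}B\rfloor$.
> 3. Take $2K+1$ unused batches $S'$ of size $B$. Among $w_J,\dots,w_{J+K}$, select a point minimizing the median of $\|\nabla F_{S'}(w)\|_*$ over these batches. Return its outer component.

**Remark 8.** While $r_t$ is well above the noise level, a pass lands much closer to $x^*$ than $r_{t+1}$. After perturbation, the iterate is nearly uniform on $\mathbb B(x^*,r_{t+1})$. That law does not depend on the sample, so the next pass can treat the sample as new. The projection limits the damage once $r_t$ reaches the unknown noise level. The last step of Stage II combines validation [Ghadimi and Lan, 2013] with the median trick [Nemirovski and Yudin, 1983].

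Table 1 collects the bounds.

| Algorithm | Sufficient sample size | Necessary sample size |
|---|---|---|
| ESP | $d+\log\log Q$ [Zhu et al., 2024a] | $d+\log\log Q$ (Theorem 5) |
| Best possible, $d\le Q$ | $\log d+\log\log Q$ (Theorem 3) | $\log d+\log\log Q$ (Theorem 1) |
| Best possible, $d>Q$ | $\log Q$ (Theorem 3) | $\log Q$ (Theorem 1) |

*Table 1: Order of the sample size at which the fast rate holds, for fixed condition numbers and confidence.*

## 6 Conclusion

For fixed condition numbers, fast rates for PL-SC problems become possible at sample size $\Theta(\Gamma_d)$. Of the two terms in the earlier condition, the iterated logarithm is necessary for all algorithms. The linear dependence on the dimension is necessary for the ESP but can be made logarithmic by another algorithm. Our bounds leave a polynomial gap in the condition numbers outside the regime of Remark 7. It is also open whether $\log d$ suffices when the minimizer is not unique, because our localization needs a target that does not depend on the sample.

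## Appendix A: Auxiliary lemmata

**Lemma 1 ([Nouiehed et al., 2019; Lin et al., 2020]).** *Let $G(x,y)$ be $\beta$-smooth and $\mu_y$-strongly concave in $y$, with maximizer $y_G(x)$. Then $x\mapsto\max_yG(x,y)$ has gradient $\nabla_xG(x,y_G(x))$ and is $\beta(1+\kappa_y)$-smooth.*

**Lemma 2 ([Karimi et al., 2016]).** *A smooth $\mu$-PL function $G$ on $\mathbb R^d$ with unique minimizer $x^*$ satisfies $G(x)-G(x^*)\ge\frac\mu2\|x-x^*\|^2$.*

**Lemma 3.** *The average $\bar z$ of $n$ independent uniform signs satisfies $\Pr(\bar z>t)\ge24^{-1-4nt^2}$ for $0<t\le1/2$.*

*Proof.* A sum $X$ of $b$ signs has $\mathbb EX^2=b$ and $\mathbb EX^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\Pr(X>\sqrt{b/2})\ge1/24$. If $b\le1/(2t^2)$, then $\sqrt{b/2}\ge tb$. Since $\lfloor1/(2t^2)\rfloor\ge1/(4t^2)$, the $n$ signs can be split into at most $1+4nt^2$ such blocks. Multiply the probabilities. ∎

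## Appendix B: Basic lemmata for PL-SC problems

In this appendix and in the proofs of Theorems 3 and 6 we take $\beta=1$. This loses nothing. Dividing $f$ and $\varepsilon$ by $\beta$ divides $\mu_x,\mu_y,\Sigma$ by $\beta$, and leaves $Q$, the condition numbers and the iterates unchanged. With this normalization, $\|v\|_*^2\le\kappa\|v\|^2$. Define $H(w)=\|\nabla F(w)\|_*^2$.

**Lemma 4.** *For every $w=(x,y)$:*

1. $\Phi(x)-\Phi(x^*)\le H(w)/2$, *and* $\kappa^{-1}\|w-w^*\|^2\le H(w)\le\kappa\|w-w^*\|^2$;
2. $\mathbb E\|\nabla f(w;z)\|_*^2\le2\Sigma+2\kappa^2H(w)$;
3. $\mathbb EH(\mathrm{Lift}(x))\le3\kappa^3(\|x-x^*\|^2+\Sigma)$.

*Proof.* Let $\Psi(y)=\inf_xF(x,y)$. Adding the PL inequalities in $x$ and in $y$ gives
$$\Phi(x)-\Psi(y)\le H(w)/2.\tag{2}$$
Also $\Psi(y)\le F(x^*,y)\le\Phi(x^*)-\frac{\mu_y}2\|y-y^*\|^2$. Hence
$$\Phi(x)-\Phi(x^*)+\tfrac{\mu_y}2\|y-y^*\|^2\le H(w)/2.$$
Taking $y$ to be the best response to $x$ and using Lemma 1 shows that $\Phi$ is $\mu_x$-PL. Lemma 2 then gives $\mu_x\|x-x^*\|^2+\mu_y\|y-y^*\|^2\le H(w)$ for all $w$. The upper bound on $H$ follows from $\nabla F(w^*)=0$ and smoothness. This proves part 1.

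For part 2, smoothness bounds the left side by $2\Sigma+2\kappa\|w-w^*\|^2$. Now apply part 1.

For part 3, let $y$ maximize $f(x,\cdot\,;z)$. Strong concavity and smoothness give
$$\|y-y^*\|\le\kappa_y\|\nabla_yf(x,y^*;z)\|\le\kappa_y\big(\|x-x^*\|+\|\nabla_yf(w^*;z)\|\big).\tag{3}$$
Since $\kappa_y\sigma_y^2\le\Sigma$, we obtain $\mathbb E\|\mathrm{Lift}(x)-w^*\|^2\le3\kappa^2\|x-x^*\|^2+2\kappa\Sigma$. Apply part 1 again. ∎

**Lemma 5 (One epoch).** *For every fixed $w_0$ and every integer $B\ge T$,*
$$\mathbb EH(\mathrm{Epoch}(w_0,B))\le\tfrac14H(w_0)+136\,\Sigma/B.$$

*Proof.* Condition on the initial batch and put $\xi=v_0-\nabla F(w_0)$. Define
$$D_t=\eta_x\|v_t^x\|^2+\eta_y\|v_t^y\|^2,\qquad A=\sum_{t<T}\mathbb ED_t.$$
The sum is finite because $\|v_{t+1}\|\le(1+\eta_y)\|v_t\|$. The process $M_t=v_t-\nabla F(w_t)-\xi$ is a martingale starting at zero. Its increment has conditional second moment at most $\|w_{t+1}-w_t\|^2\le\eta_yD_t$. Therefore
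$$\mathbb E\|M_t\|^2\le\eta_yA\qquad(t\le T).\tag{4}$$

We absorb the inner part of $\xi$ into the objective. The function $\tilde F(w)=F(w)+\langle\xi^y,y\rangle$ has the same smoothness, strong concavity and PL constants as $F$. Let $\tilde\Phi$ be its primal function and set
$$V(w)=\big[\tilde\Phi(x)-\inf\tilde\Phi\big]+\big[\tilde\Phi(x)-\tilde F(w)\big]\ge0.$$
Each bracket is at most $\tilde\Phi(x)-\inf_{x'}\tilde F(x',y)$. Thus (2), applied to $\tilde F$, gives
$$V(w_0)\le\|\nabla\tilde F(w_0)\|_*^2\le2H(w_0)+2\|\xi\|_*^2.\tag{5}$$

By Lemma 1, $V$ is $5\kappa_y$-smooth. Write $\nabla\tilde F(w_t)=(a,b)$. Then $\nabla V(w_t)=(a+u,-b)$, where $u=2(\nabla\tilde\Phi(x_t)-a)$. Since $y_t$ is within $\kappa_y\|b\|$ of the maximizer of $\tilde F(x_t,\cdot)$, we have $\|u\|\le2\kappa_y\|b\|$. Moreover, $v_t^x=a+\xi^x+M_t^x$ and $v_t^y=b+M_t^y$. It follows that
$$\langle a+u,v_t^x\rangle\ge\tfrac12\|v_t^x\|^2-4\kappa_y^2\|b\|^2-\|\xi^x+M_t^x\|^2,$$
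$$\langle b,v_t^y\rangle=\tfrac12\|v_t^y\|^2+\tfrac12\|b\|^2-\tfrac12\|M_t^y\|^2.$$

Insert these into the smoothness inequality for $V$. The terms in $\|b\|^2$ cancel because $\eta_y=8\kappa_y^2\eta_x$. The second-order term is at most $D_t/4$ because $\eta_y\le1/(10\kappa_y)$. Using also $2\eta_x\le\eta_y/2$, we get
$$V(w_{t+1})-V(w_t)\le-\tfrac14D_t+2\eta_x\|\xi^x\|^2+\tfrac12\eta_y\|M_t\|^2.$$
Sum over $t<T$ and take expectations. By (4) and $T\eta_y^2=1/4$,
$$A\le8V(w_0)+16T\eta_x\|\xi^x\|^2.\tag{6}$$

Let $\gamma=\kappa_x/(T\eta_x)=16\kappa_x\kappa_y^2/\sqrt T\le2^{-9}$. Since $\|v_t\|_*^2\le(\kappa_x/\eta_x)D_t$, we have $\mathbb E\|v_\tau\|_*^2\le\gamma A$. By (4), $\mathbb E\|M_\tau\|_*^2\le\kappa\eta_yA\le\gamma A/32$. From $\nabla F(w_\tau)=v_\tau-M_\tau-\xi$, (6) and (5),
$$\mathbb EH(w_\tau)\le4\gamma A+3\|\xi\|_*^2\le\tfrac1{16}V(w_0)+67\|\xi\|_*^2\le\tfrac18H(w_0)+68\|\xi\|_*^2.$$
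Finally, average over the initial batch. Lemma 4 gives $\mathbb E\|\xi\|_*^2\le2(\Sigma+\kappa^2H(w_0))/B$, and $136\kappa^2/B\le1/8$. ∎

## Appendix C: Proofs in Section 4

### C.1 Lower bounds

Fix a dimension $D$ and a probability $p\in(0,1/2]$. Set
$$q=\min\{D,\lfloor Q^{1/4}\rfloor\},\qquad\ell=\lfloor\log_{256}Q\rfloor\ge1,\qquad a=3R/\sqrt q.$$
For $e\in\{\pm1\}^\ell$ let $\theta(e)=\sum_{j=1}^\ell4^{-j}e_j$. For $s\in\{\pm1\}^{q\times\ell}$ with rows $s_1,\dots,s_q$, let
$$\vartheta(s)=a\,\big(\theta(s_1),\dots,\theta(s_q),0,\dots,0\big)\in\mathbb R^D.$$
Since $|\theta|\le1/3$, we have $\|\vartheta(s)\|\le R$. Under the distribution $P_s$, a sample is an array $z\in\{-1,0,1\}^{q\times\ell}$ with independent entries. The entry $z_{ij}$ equals $s_{ij}$ with probability $p$ and is zero otherwise.

**Lemma 6 (A smooth loss from erased digits).** *There is a function $h(u;z)$ on $\mathbb R^D$, not depending on $s$, that is $(2/p)$-smooth in $u$ for every $z$. Under every $P_s$ it satisfies*
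$$\mathbb E\nabla h(u;z)=u-\vartheta(s)\quad\text{for all }u,\qquad\nabla h(\vartheta(s);z)=0\quad\text{almost surely}.$$

*Proof.* Suppose $e,e'\in\{\pm1\}^\ell$ first differ at position $j_0$. Then
$$|\theta(e)-\theta(e')|\ge\tfrac43\,4^{-j_0},\qquad\sum_j4^{-j}|e_j-e'_j|\le\tfrac83\,4^{-j_0}.\tag{7}$$
In particular, the $2^\ell$ nodes $\theta(e)$ are distinct. Let $I$ be their convex hull and $\Pi$ the projection onto $I$. Define $\psi_j:\mathbb R\to\mathbb R$ by $\psi_j(\theta(e))=e_j$, interpolating linearly between consecutive nodes and extending by constants outside $I$. Then
$$\sum_j4^{-j}\psi_j(t)=\Pi(t),\qquad\sum_j4^{-j}|\psi_j'(t)|\le2\quad\text{for almost every }t.\tag{8}$$
The identity holds because both sides agree at the nodes, are affine between them, and are constant on each side of $I$. The inequality is (7) applied to consecutive nodes.

For a row $\zeta\in\{-1,0,1\}^\ell$, define
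$$g(t;\zeta)=t-\Pi(t)+\frac1p\sum_j4^{-j}\big(|\zeta_j|\psi_j(t)-\zeta_j\big).$$
This function is continuous in $t$. By (8), its slope has absolute value at most $2/p$ inside $I$, and it equals $1$ outside $I$.

Let $\zeta$ be row $i$ of $z\sim P_s$. Then $|\zeta_j|s_{ij}=\zeta_j$, so $g(\theta(s_i);\zeta)=0$. Also $\mathbb E|\zeta_j|=p$ and $\mathbb E\zeta_j=ps_{ij}$, so (8) gives $\mathbb Eg(t;\zeta)=t-\theta(s_i)$. Hence
$$h(u;z)=a^2\sum_{i\le q}\int_0^{u_i/a}g(t;z_{i\cdot})\,dt+\frac12\sum_{i>q}u_i^2$$
has the required properties. ∎

**Lemma 7.** *Let $X(s)$ be a target that moves by at least $6R/\sqrt Q$ whenever one entry of $s$ is flipped. If $n\le\Gamma_D/(14p)$, then for every algorithm there is an $s$ such that, under $P_s$,*
$$\Pr\Big(\|\hat x-X(s)\|>R\sqrt{2/Q}\Big)>\delta.$$

*Proof.* For $Q\ge256$ we have $\min\{D,Q\}\le q^5$ and $\log Q\le12\ell$. For $\delta\le1/8$ we have $12/\delta\le(4\delta)^{-7}$. Hence $\Gamma_D\le7\log\frac{q\ell}{4\delta}$, and
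$$(1-p)^n\ge e^{-2pn}\ge e^{-\Gamma_D/7}\ge\frac{4\delta}{q\ell}.$$

Draw $s$ uniformly. The erasure pattern is independent of $s$ and independent across entries. So some entry is erased in all $n$ samples with probability at least $1-e^{-4\delta}>2\delta$.

Condition on such a pattern and choose its first unseen entry. Condition also on all other entries of $s$ and on the randomness of the algorithm. The output is now fixed, while $X(s)$ takes two equally likely values at distance greater than $2R\sqrt{2/Q}$. The conditional failure probability is therefore at least $1/2$. Thus the failure probability averaged over $s$ exceeds $\delta$. ∎

*Proof of Theorem 1.* Take $D=d$, $p=2/\kappa_x$ and
$$f(x,y;z)=\mu_xh(x;z)-\tfrac{\mu_y}2\|y\|^2.$$
By Lemma 6, $f$ is $\beta$-smooth, $F$ has the stated form with $x^*=\vartheta(s)$, and $\Sigma=0$. Flipping one entry of $s$ moves $x^*$ by at least $2a4^{-\ell}=6R4^{-\ell}/\sqrt q$. This is at least $6R/\sqrt Q$, because $q\le Q^{1/4}$ and $4^\ell\le Q^{1/4}$. A distance greater than $R\sqrt{2/Q}$ from $x^*$ means an excess risk greater than $\mu_xR^2/Q=\varepsilon$. Lemma 7 completes the proof. ∎

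*Proof of Theorem 4.* Take $D=d'$ and $p=1/2$. Let $u\in\mathbb R^{d'}$ be the unit vector whose first $q$ coordinates equal $q^{-1/2}$. Set
$$f(x,y;z)=\tfrac\mu2\big(x-\langle u,y\rangle\big)^2-2\mu h(y;z).$$
Its smoothness constant is at most $2\mu+8\mu$. Up to a constant,
$$F(x,y)=\tfrac\mu2\big(x-\langle u,y\rangle\big)^2-\mu\|y-\vartheta(s)\|^2,$$
which is $\mu$-strongly concave in $y$. Its saddle point is $y^*=\vartheta(s)$, $x^*=\langle u,\vartheta(s)\rangle$, and every sampled gradient vanishes there. Also
$$\Phi(x)\ge F(x,y^*)=\Phi(x^*)+\tfrac\mu2(x-x^*)^2.$$
Flipping one entry of $s$ moves $x^*$ by at least $6R4^{-\ell}/q\ge6R/\sqrt Q$. Apply Lemma 7. ∎

### C.2 Upper bound

**Lemma 8 (Stage I).** *If $d\le Q$, then with probability at least $1-\delta/2$,*
$$\|x^\circ-x^*\|\le5\max\{r_L,\ \sqrt\Sigma/\alpha\}.$$

*Proof.* For a fixed starting point $x$, the epochs within one pass use independent samples. Lemmas 4 and 5 give
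$$\mathbb E_\omega\|\mathcal P_\omega(x)-x^*\|^2\le3\kappa^44^{-k}\big(\|x-x^*\|^2+\Sigma\big)+\frac{182\kappa\Sigma}T\le\alpha^2\|x-x^*\|^2+\Sigma.\tag{9}$$

Let $t_*$ be the first $t\in\{0,\dots,L\}$ with $\alpha r_t<\sqrt\Sigma$, and let $t_*=L$ if there is none. This index is deterministic, and $r_{t_*}\le\max\{r_L,\sqrt\Sigma/\alpha\}$.

Let $\nu_t^\omega$ be the law of $x_t$ given $\omega$. Let $\pi_0$ be the point mass at $0$, and for $t\ge1$ let $\pi_t$ be uniform on $\mathbb B(x^*,r_t)$. Each $\pi_t$ is supported in $\mathbb B(x^*,r_t)$ and does not depend on $\omega$. We compare $\nu^\omega_t$ with $\pi_t$ in total variation distance, denoted TV.

Two balls of radius $r$ whose centers are at distance $b\le 2r$ both contain a ball of radius $r-b/2$. Their uniform laws are thus within TV distance $db/(2r)$, a bound that is trivial for $b>2r$.

Now fix $x\in\mathbb B(x^*,r_t)$. The projection onto $\mathbb B(x,2r_t)$ leaves $\mathbb B(x^*,r_{t+1})$ pointwise fixed, and applying a map cannot increase TV distance. So the law of one step from $x$ is within $d\|\mathcal P_\omega(x)-x^*\|/r_t$ of $\pi_{t+1}$. Given $\omega$, the iterates form a Markov chain, and hence
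$$\mathrm{TV}(\nu^\omega_{t+1},\pi_{t+1})\le\mathrm{TV}(\nu^\omega_t,\pi_t)+\frac d{r_t}\int\|\mathcal P_\omega(x)-x^*\|\,\pi_t(dx).$$

Since $\pi_t$ does not depend on $\omega$, we may take expectations inside the integral and apply (9). For $t<t_*$, the last term has expectation at most $d(\alpha r_t+\sqrt\Sigma)/r_t\le2d\alpha$. As $\nu_0^\omega=\pi_0$,
$$\mathbb E_\omega\mathrm{TV}(\nu^\omega_{t_*},\pi_{t_*})\le2dL\alpha=\delta/2.$$
Therefore $\|x_{t_*}-x^*\|\le r_{t_*}$ with probability at least $1-\delta/2$. The projections ensure that $\|x_L-x_{t_*}\|\le\sum_{t\ge t_*}2r_t=4r_{t_*}$. ∎

**Lemma 9 (Stage II).** *Suppose $m\ge12KT$. Then Stage II uses at most $m$ samples. For every fixed $x^\circ$, with probability at least $1-\delta/2$ its output has excess primal risk at most $8\rho$, where*
$$\rho=3\kappa^34^{-J}\big(\|x^\circ-x^*\|^2+\Sigma\big)+544\,\Sigma/B.$$

*Proof.* We have $B\ge T$ and $K\ge5$. The number of samples is at most
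$$1+2T(J+K)+(K+2)B+(2K+1)B\le2TJ+6KB\le m.$$

We first show that some candidate is good. Since $B_j\ge2^{-(J-j)_+}B$, Lemmas 4 and 5 give
$$\mathbb EH(w_J)\le4^{-J}\mathbb EH(w_0)+\frac{136\Sigma}B\sum_{j=1}^J2^{-(J-j)}\le\rho.$$
For $j\ge J$, let $E_j$ be the event that $H(w_i)>\rho$ for all $J\le i\le j$. On $E_j$, Lemma 5 bounds the conditional expectation of $H(w_{j+1})$ by $H(w_j)/4+\rho/4\le H(w_j)/2$. Consequently,
$$\mathbb E\big[H(w_{J+K})\mathbf 1_{E_{J+K}}\big]\le2^{-K}\rho.$$
This gives $\Pr(E_{J+K})\le2^{-K}$. The same conclusion holds if $\rho=0$, since then $H(w_J)=0$ almost surely.

For the selection step, condition on the candidates. For one candidate $w$ and one batch $S'$, Lemma 4 and Markov's inequality show that, with probability at least $15/16$,
$$\Big|\|\nabla F_{S'}(w)\|_*-\sqrt{H(w)}\Big|\le\sqrt{\frac{32(\Sigma+\kappa^2H(w))}B}\le\frac{\sqrt\rho}4+\frac{\sqrt{H(w)}}2.$$
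The median violates this bound only if at least $K+1$ batches do. That has probability at most $2^{2K+1}16^{-K-1}\le4^{-K}$. A union bound over the candidates costs $(K+1)4^{-K}\le2^{-K}$.

Outside an event of probability at most $2^{1-K}\le\delta/2$, some candidate has $H\le\rho$ and all medians obey the bound. The selected point $\hat w$ then satisfies
$$\tfrac12\sqrt{H(\hat w)}-\tfrac14\sqrt\rho\le\tfrac74\sqrt\rho.$$
Thus $H(\hat w)\le16\rho$, and Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* Write $G=\Gamma_d+\log\kappa$. We have $K=O(G)$ and $\log T=O(G)$. When $d\le Q$, we also have $k=O(G)$ and $\log(1/\alpha)=O(G)$. For $C$ large enough, the sample size condition therefore gives $m\ge12KT$. It also gives $1+2kT\le n-m$ whenever passes are run.

With $\beta=1$ we have $R^2=\kappa_xQ\varepsilon$, and so $r_L^2\le\kappa\varepsilon$. With probability at least $1-\delta/2$,
$$\|x^\circ-x^*\|^2+\Sigma\le W(\varepsilon+\Sigma),\qquad W=\begin{cases}26\kappa/\alpha^2,&d\le Q,\\ \kappa Q,&d>Q.\end{cases}$$
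The first case follows from Lemma 8 and the second from $\|x^*\|\le R$. In both cases $\log W=O(G)$. Enlarging $C$ if necessary, we have $2^J\ge24\kappa^3WT$. Also $2^J\ge J+1\ge m/(4T)$ and $B\ge m/(24K)$.

The samples of Stage II are independent of $x^\circ$. By Lemma 9, with overall probability at least $1-\delta$, the excess primal risk is at most
$$8\rho\le\frac{\varepsilon+\Sigma}{2^JT}+\frac{4352\,\Sigma}B\le\varepsilon+\frac{C\,\Sigma\log(1/\delta)}n.$$

Each of the at most $L$ passes uses $O(n)$ gradients and one Lift. Stage II uses $O(nK)$ gradients and one Lift. This gives the stated cost. ∎

*Proof of Corollary 1.* The upper bound is Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. Theorem 1 gives $N>\kappa_x\Gamma_d/28$.

The noise term follows from the classical two-point argument. For $\Sigma_0>0$, let $e_1$ be the first coordinate vector and take
$$f(x,y;z)=\tfrac{\mu_x}2\|x-ze_1\|^2-\tfrac{\mu_y}2\|y\|^2,\qquad z\sim\mathcal N\big(\pm2\sqrt{\varepsilon/\mu_x},\ \Sigma_0/\mu_x\big).$$
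Both distributions have $\Sigma=\Sigma_0$ and $\|x^*\|\le R$. An output with excess risk at most $\varepsilon$ identifies the sign of the mean. The Kullback–Leibler divergence between the two laws of $S$ is $\mathrm{KL}=8n\varepsilon/\Sigma_0$. By the Bretagnolle–Huber inequality [Tsybakov, 2009], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
$$N\ge\frac{\Sigma_0}{8\varepsilon}\log\frac1{4\delta}\ge\frac{\Sigma_0\log(1/\delta)}{24\,\varepsilon}.\qquad∎$$

## Appendix D: Proofs in Section 5

### D.1 Empirical saddle point

*Proof of Theorem 5.* There is a set $\mathcal V$ of at least $e^{d/8}$ unit vectors in $\mathbb R^d$ with pairwise distances at least $1$. To see this, take a maximal subset of $\{\pm d^{-1/2}\}^d$ with Hamming distances greater than $d/4$. By Hoeffding's inequality, each Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of the cube.

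With $\ell=\lfloor\log_{256}Q\rfloor$, let
$$\mathcal U=\{2^{-j}Rv:\ v\in\mathcal V,\ 1\le j\le\ell\},\qquad\rho_u=\|u\|/4\quad(u\in\mathcal U).$$
The balls $\mathbb B(u,\rho_u)$ are pairwise disjoint, avoid the origin, and lie in $\mathbb B(0,R)$.

The function $\phi(x)=\frac18(1-\|x\|^2)_+^2$ is continuously differentiable. Inside the unit ball its Hessian is $xx^\top-\frac12(1-\|x\|^2)I$, so $\phi$ is $1$-smooth. Let $z=(z_u)_{u\in\mathcal U}$ consist of independent uniform signs, and define
$$f(x,y;z)=\frac{\mu_x}2\|x\|^2-\frac\beta2\sum_{u\in\mathcal U}z_u\,\rho_u^2\,\phi\Big(\frac{x-u}{\rho_u}\Big)-\frac{\mu_y}2\|y\|^2.$$
The bumps have disjoint supports and $\mu_x\le\beta/2$, so $f$ is $\beta$-smooth. Moreover $F=\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$, $w^*=0$ and $\Sigma=0$.

The function $\Phi_S$ is coercive and is nonnegative outside the balls. Writing $\bar z_u$ for the sample mean of $z_u$, we have
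$$\Phi_S(u)=\|u\|^2\Big(\frac{\mu_x}2-\frac{\beta\bar z_u}{256}\Big).$$
Suppose some $\bar z_u$ exceeds $t=128/\kappa_x\le1/2$. Then every minimizer of $\Phi_S$ lies in one of the balls. Its excess primal risk is at least
$$\frac{\mu_x}2\Big(\frac34\,2^{-\ell}R\Big)^2\ge\frac9{32}Q^{3/4}\varepsilon>\varepsilon.$$

By independence and Lemma 3, this event has probability at least $1-\exp(-|\mathcal U|\,24^{-1-4nt^2})$. The probability is at least $1-e^{-2\delta}>\delta$ whenever
$$4nt^2\log24\le\frac d8+\log\frac\ell{48\delta}.$$
Since $\ell\ge\max\{1,(\log Q)/12\}$ and $\delta\le1/100$, the right side is at least an absolute constant times $d+\log(\log Q/\delta)$. This proves the theorem. ∎

### D.2 Common stationary points

*Proof of Theorem 6.* For $w\ne w^*$, let $X=\|\nabla f(w;z)\|/\|w-w^*\|$. Since $\Sigma=0$ and $\beta=1$, we have $X\le1$ almost surely. Lemma 4 gives
$$\|\nabla F(w)\|^2\ge H(w)/\kappa\ge\|w-w^*\|^2/\kappa^2.$$
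So $\mathbb EX\ge1/\kappa$, and therefore $\Pr(X>1/(2\kappa))\ge1/(2\kappa)$.

The shell $\{r\le\|w-w^*\|\le2r\}$ contains an $r/(2\kappa)$-net of size at most $(9\kappa)^{d+d'}$. Except with probability $(9\kappa)^{d+d'}e^{-n/(2\kappa)}$, each net point has some sampled gradient of norm greater than $r/(2\kappa)$. By smoothness, the shell then contains no common stationary point.

Now let $w=(x,y)$ be a common stationary point with $\|x\|\le R$. Then $y$ maximizes $f(x,\cdot\,;z_1)$, and (3) gives $\|w-w^*\|\le4\kappa R$. If its excess primal risk exceeds $\varepsilon$, Lemma 4 gives
$$\|w-w^*\|^2>2\varepsilon/\kappa\ge R^2/(\kappa^2Q).$$
All such points are covered by $\lceil\log_2(4\kappa^2\sqrt Q)\rceil$ shells. The failure probability is thus at most
$$\lceil\log_2(4\kappa^2\sqrt Q)\rceil\,(9\kappa)^{d+d'}e^{-n/(2\kappa)},$$
which is at most $\delta$ under the stated condition. ∎
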